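# BEST-OF-k AUDITS WITHOUT CHAINING: A SHORT PROOF OF THE MINIMAX LABEL COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A best-of-k quality curve gives, for each $k\le L$, the true quality of the response that a judge prefers among $k$ candidates. Anonymous (2026) showed that estimating this curve to uniform error $\varepsilon$ with confidence $1-\delta$ takes $\Theta(\varepsilon^{-2}\log L\,[\log\log L+\log(1/\delta)])$ labels in expectation. We give a short, self-contained proof. It covers the same parameter range, the same Envelope estimator, and the same class of adaptive procedures. For the upper bound, every selection law is a mixture of uniform laws on top positions, and one sequence of sum $O(\log L)$ dominates all the mixing weights. Jensen's inequality then replaces the empirical-process theory of the original proof. For the lower bound, flipping one random sign in a hard instance yields the $\log\log L$ and $\log(1/\delta)$ terms together. All constants are explicit.

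## 1 INTRODUCTION

A language model can spend extra computation by drawing $k$ responses and letting a judge pick one. Since the judge makes mistakes, a larger $k$ need not give a better response. An audit measures the effect of $k$ by buying trusted labels for some responses in ranked pools of size $L$.

Anonymous (2026) determined how many labels such an audit needs. A union bound over the $L$ candidate budgets gives order $\varepsilon^{-2}\log L\,\log(L/\delta)$. Their theorem says that the second $L$ can be replaced by $\log L$ and that no procedure does better. Their upper bound uses a covering argument and two theorems on suprema of empirical processes. Their lower bound combines a posterior analysis with a separate testing argument.

A small example suggests another route. Choose two of four ranked responses at random. The loser is second, third, or fourth with probabilities $1/6$, $1/3$, and $1/2$, and the winner is uniform among the responses above the loser. Best-of-2 quality is thus a mixture of the mean qualities of the top one, two, and three responses. Every budget has such a representation. We ask: *Can convexity alone control all these mixtures at once, and is there an equally short argument that the resulting cost is optimal?*

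### 1.1 CONTRIBUTIONS

**An upper bound by convexity.** For $n<L$, no budget puts weight above $2/(n+1)$ on the average of the top $n$ positions. This gives a deterministic inequality that reduces the uniform error to exponential moments of scalar iid sums. The argument needs no net, chaining, symmetrization, or maximal inequality.

**A lower bound in one comparison.** We compare a random hard instance with a neighbor that differs in one sign. One application of Jensen's inequality gives the entire bound, under adaptive queries and stopping.

Table 1 lists the steps that are replaced. The proof of the main theorem assumes no result from the references.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Relating budgets | Unimodality in $k$, covering numbers | Pascal's rule |
| Bounding the maximum | Entropy integral, local maximal inequality | Jensen's inequality |
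| Tail probability | Bousquet's inequality | Markov's inequality |
| Separating instances | Mixtures of budgets, sequential decoding | One budget per block |
| Cost of testing | Posterior factorization, a second change of measure, a case split | One change of measure |

### 1.2 RELATED WORK

**Auditing quality curves.** The model, the estimator, and Theorem 2 are due to Anonymous (2026), whose upper bound invokes van der Vaart & Wellner (2011) and Bousquet (2002). We keep several of their elementary ideas: the bound $b_s\le1/s$, independent thinning of the pool, signs on blocks of ratio eight read from the top, and the Wald computation of expected information. Sarkar & Baichoo (2026, Proposition 2) obtain the same label order for freshly generated responses under deterministic resource caps. Their upper bound uses a bracketing maximal inequality. Liu et al. (2026) find the minimax per-budget variance of unbiased estimators, a criterion that involves no simultaneous error bound.

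**Mixtures and weighted union bounds.** A nonincreasing mass function is a mixture of uniform ones, by the discrete form of Khintchine's theorem (see Jones, 2022). Anonymous (2026, Lemma B.2) combine this fact with a supermartingale to control a randomly generated corpus. Sriraman & Block (2026) condition on an order statistic in a similar way when analyzing best-of-$N$. Paying for a sum of maximal weights in place of a cardinality is the idea behind maximal-leakage bounds (Issa et al., 2019). The step we have not found elsewhere is the harmonic bound on the mixing weights and its use in place of chaining.

**Testing many signs.** Averaging over the edges of a cube goes back to Assouad (1983). Our Jensen step is a direct proof of a case of Fano's inequality with varying alternatives (Gerchinovitz et al., 2020). Cheshire et al. (2020) apply Fano's inequality over sign vectors to thresholding bandits with a fixed budget. We run an argument of this known kind up to a stopping time.

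## 2 QUALITY CURVES AND THE QUERY MODEL

### 2.1 Positions and selection laws

Number the responses of a pool by *position* $s=1,\dots,L$, starting from the highest judge score. Position $s$ is rank $L+1-s$ in Anonymous (2026). Its label has an unknown law $P_s$ on $[0,1]$ with mean $\mu_s$. Let $W_k$ be the least element of a uniformly random $k$-subset of $\{1,\dots,L\}$. The selection probabilities and the quality curve are

$$a_{ks}=\mathbb P\{W_k=s\}=\binom{L-s}{k-1}\Big/\binom Lk,\qquad \theta_k=\sum_{s=1}^L a_{ks}\mu_s,\qquad 1\le k\le L. \tag{1}$$

For each $k$, the numbers $a_{ks}$ are nonincreasing in $s$ and sum to one. Logarithms are natural unless a base is shown, and $H_L=\sum_{s\le L}1/s\le1+\log L$.

### 2.2 Procedures and label cost

At step $t$, a procedure picks a position $S_t$ and receives a fresh label $Y_t\sim P_{S_t}$. Its queries, its decision to stop, and its output $\widehat\theta$ may depend on the labels seen so far and on an independent random seed. Let $\tau$ be its number of queries.

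**Definition 1** (Label cost). Call a procedure *$(\varepsilon,\delta)$-accurate* if, under every $P=(P_1,\dots,P_L)$, we have $\tau<\infty$ almost surely and $\mathbb P_P\{\|\widehat\theta-\theta\|_\infty>\varepsilon\}\le\delta$. Set $m^*(L,\varepsilon,\delta)=\inf\sup_P\mathbb E_P\tau$, with the infimum over all such procedures.

## 3 THE ESTIMATOR AND ITS MINIMAX GUARANTEE

### 3.1 The Envelope estimator

Fix predictions $g\in[0,1]^L$ and a full-support distribution $q$ on positions. Query $T$ iid positions drawn from $q$ and return

$$\widehat\theta_k=\sum_s a_{ks}\widehat\mu_s,\qquad \widehat\mu_s=g_s+\frac1T\sum_{t=1}^T\frac{\mathbf 1\{S_t=s\}}{q_s}(Y_t-g_s). \tag{2}$$

Exchanging the sums shows that this is estimator (5) of Anonymous (2026). Their Envelope allocation is

$$q^{\rm env}_s=b_s/B_L,\qquad b_s=\max_k a_{ks},\qquad B_L=\sum_s b_s. \tag{3}$$

### 3.2 The minimax rate

**Theorem 2** (Anonymous, 2026, Theorem 2, with explicit constants). *Let $L\ge2$ and $0<\varepsilon,\delta\le1/8$, and put $\Gamma=\log\log L+\log(1/\delta)$. Then*

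$$\frac1{600}\,\frac{\Gamma\log L}{\varepsilon^2}\ \le\ m^*(L,\varepsilon,\delta)\ \le\ 100\,\frac{\Gamma\log L}{\varepsilon^2}. \tag{4}$$

*Estimator (2) with $q=q^{\rm env}$, any fixed $g$, and a deterministic $T$ achieves the upper bound. The lower bound applies to every procedure in Definition 1.*

This follows from Theorems 5 and 7 below. Appendix A contains the complete proofs.

### 3.3 Upper bound by convexity

**Reduce all budgets to top averages.** Given that the runner-up of a random subset is at position $n+1$, the winner is uniform on $\{1,\dots,n\}$. Whatever the budget, that runner-up position has probability at most $2/(n+1)$. Jensen's inequality turns these two facts into the following bound.

**Lemma 3** (One bound for all budgets). *Let $v_n=2/(n+1)$ for $n<L$ and $v_L=1$, so that $\sum_n v_n=2H_L-1$. For every $x\in\mathbb R^L$,*

$$\max_k\ \cosh\Big(\sum_s a_{ks}x_s\Big)\ \le\ \sum_{n=1}^L v_n\cosh\Big(\frac{x_1+\dots+x_n}{n}\Big). \tag{5}$$

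The right side contains no maximum, so its expectation can be bounded term by term. The logarithm of the total weight is the source of $\log\log L$.

**Estimate one top average.** A top average has bounded importance weights whenever $q_s$ is at least a multiple of $1/s$. Envelope has this property.

**Lemma 4** (Envelope is nearly harmonic). *For every $s$, $1/(es)\le b_s\le1/s$. Hence $H_L/e\le B_L\le H_L$ and $q_s^{\rm env}\ge1/(eB_Ls)$.*

**Theorem 5** (Upper bound). *Suppose $K>0$ and $q_s\ge1/(Ks)$ for all $s$. For every $P$, $g\in[0,1]^L$, $T\ge1$, and $\varepsilon>0$, estimator (2) satisfies*

$$\mathbb P\{\|\widehat\theta-\theta\|_\infty>\varepsilon\}\le4H_L\exp\Big(-\frac{T\varepsilon\min\{\varepsilon,2\}}{4K}\Big). \tag{6}$$

*For Envelope, one may take $K=eB_L$.*

### 3.4 Lower bound by one sign flip

Let $0<\varepsilon\le1/8$ and $J=1+\lfloor\log_8L\rfloor$. Define the blocks of positions

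$$I_j=\{s:8^{j-1}<s\le8^j\},\qquad j=0,\dots,J-1,$$

so that $I_0=\{1\}$. For $\sigma=(\sigma_0,\dots,\sigma_{J-1})\in\{-1,1\}^J$, *instance $\sigma$* has Bernoulli labels with mean $(1+5\varepsilon\sigma_j)/2$ on $I_j$ and mean $1/2$ outside the blocks. Write $\theta(\sigma)$ for its curve.

**Lemma 6** (Separation). *If $\sigma\ne\sigma'$, then $\|\theta(\sigma)-\theta(\sigma')\|_\infty>2\varepsilon$.*

An accurate procedure therefore identifies $\sigma$. The $J$ neighbors of $\sigma$ share an error probability of at most $\delta$, so a random neighbor is reported with probability at most $\delta/J$. This requires order $\varepsilon^{-2}\log(J/\delta)$ queries in a random block, and a random block receives at most a $1/J$ share of the queries on average.

**Theorem 7** (Lower bound). *For $L\ge2$ and $0<\varepsilon,\delta\le1/8$, every $(\varepsilon,\delta)$-accurate procedure has*

$$\max_\sigma\mathbb E_\sigma\tau\ \ge\ \frac{J\log(J/\delta)}{120\,\varepsilon^2}. \tag{7}$$

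Theorem 5 of Anonymous (2026) has the same form with $160$ in place of $120$.

## 4 CONSEQUENCES FOR OTHER AUDITS

The two observations in this section are not needed for Theorem 2.

**Other allocations.** For a full-support $q$, let $D=\max_s b_s/q_s$. Summing $b_s\le Dq_s$ gives $B_L\le D$. Lemma 4 then allows $K=eD$ and gives $H_L\le eD$. By (6), for every $T\ge1$ and $0<\delta<1$,

$$\mathbb P\{\|\widehat\theta-\theta\|_\infty>\sqrt\rho+\rho\}\le\delta,\qquad \rho=\frac{4eD\log(4eD/\delta)}{T}.$$

This recovers Theorem 4 and Proposition C.1 of Anonymous (2026).

**Fixed quotas.** Suppose instead that the errors $\widehat\mu_s-\mu_s$ are independent and satisfy $\mathbb Ee^{\lambda(\widehat\mu_s-\mu_s)}\le e^{\lambda^2h_s/8}$ for all real $\lambda$. This is the situation in that paper's finite-corpus analysis. Let $\kappa=\max_s b_sh_s>0$. Lemma 4 gives $h_s\le e\kappa s$, so each top average of the errors has moment generating function at most $\exp(e\kappa\lambda^2/8)$. Lemma 3 and Markov's inequality with $\lambda=4\varepsilon/(e\kappa)$ bound the failure probability by $4H_L\exp(-2\varepsilon^2/(e\kappa))$. The resulting radius is $\sqrt{(e/2)\kappa\log(4H_L/\delta)}$. It is smaller than the term $\sqrt{2\kappa\log(384B_L/\delta)}$ that their Theorem 6 obtains by chaining.

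## 5 DISCUSSION AND CONCLUSION

Both factors involving $L$ in the upper bound come from harmonic sums. The largest winning probabilities of the positions sum to order $\log L$, which sets the variance of a weighted label. The largest runner-up probabilities also sum to order $\log L$, which sets the effective number of events in the union bound. The lower bound matches these with $J$ blocks to sample and $J$ neighbors to exclude.

**Limitations.** The contribution is a simpler proof of a known rate. We have not optimized the constants in (4), and the argument does not determine the sharp leading constant.

## A PROOFS

### A.1 The upper bound

#### A.1.1 Proof of Lemma 3

Set $a_{k,L+1}=0$ and $w_{kn}=n(a_{kn}-a_{k,n+1})\ge0$. Telescoping gives $a_{ks}=\sum_{n\ge s}w_{kn}/n$, and so

$$\sum_s a_{ks}x_s=\sum_{n=1}^L w_{kn}\,\frac{x_1+\dots+x_n}{n}. \tag{A.1}$$

Taking $x=(1,\dots,1)$ shows that $\sum_n w_{kn}=1$.

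We claim that $w_{kn}\le v_n$. This is clear for $n=L$, so let $n<L$. If $k=1$, then $w_{kn}=0$. If $k\ge2$, Pascal's rule gives $w_{kn}/n=\binom{L-n-1}{k-2}/\binom Lk$, which is nonincreasing in $n$. Hence

$$1\ \ge\ \sum_{i=1}^n w_{ki}\ \ge\ \frac{w_{kn}}n\sum_{i=1}^n i\ =\ \frac{n+1}2\,w_{kn},$$

which proves the claim. Now apply Jensen's inequality for $\cosh$ to (A.1), and replace each $w_{kn}$ by $v_n$, using $\cosh>0$. □

#### A.1.2 Proof of Lemma 4

Monotonicity gives $sa_{ks}\le a_{k1}+\dots+a_{ks}\le1$, so $b_s\le1/s$.

For the other direction, keep each position independently with probability $1/s$. The least kept position is $s$ with probability $s^{-1}(1-1/s)^{s-1}\ge1/(es)$, where $0^0=1$. Given that exactly $k$ positions are kept, this event has probability $a_{ks}\le b_s$, or zero if $k=0$. Thus $b_s\ge1/(es)$. The remaining claims follow from (3). □

#### A.1.3 Proof of Theorem 5

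**1. One top average.** Fix $n$ and put $\xi_n=n^{-1}\sum_{s\le n}(\widehat\mu_s-\mu_s)$. By (2), $T\xi_n$ is a sum of $T$ independent copies of $Z-\mathbb EZ$, where

$$Z=\frac{\mathbf 1\{S_1\le n\}}{n\,q_{S_1}}\,(Y_1-g_{S_1}).$$

The assumption on $q$ gives $|Z|\le K$. Also $\mathbb E|Z|\le\sum_{s\le n}1/n=1$, so $\mathbb EZ^2\le K$. Since $e^y\le1+y+y^2$ on $[-1,1]$, for $|\lambda|\le1/K$ we have

$$\mathbb Ee^{\lambda Z}\le1+\lambda\mathbb EZ+K\lambda^2\le e^{\lambda\mathbb EZ+K\lambda^2}.$$

Using this for $\pm\lambda$, independence gives $\mathbb E\cosh(\lambda T\xi_n)\le e^{TK\lambda^2}$.

**2. All budgets.** Apply Lemma 3 to $x=\lambda T(\widehat\mu-\mu)$ and take expectations:

$$\mathbb E\cosh\big(\lambda T\|\widehat\theta-\theta\|_\infty\big)\le\sum_n v_n\,\mathbb E\cosh(\lambda T\xi_n)\le2H_Le^{TK\lambda^2}.$$

For $0<\lambda\le1/K$, Markov's inequality and $\cosh y\ge e^y/2$ yield

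$$\mathbb P\{\|\widehat\theta-\theta\|_\infty>\varepsilon\}\le4H_Le^{-T\lambda(\varepsilon-K\lambda)}.$$

Take $\lambda=\min\{\varepsilon,2\}/(2K)$. Then $\varepsilon-K\lambda\ge\varepsilon/2$, and (6) follows. The value of $K$ for Envelope comes from Lemma 4. □

### A.2 The lower bound

#### A.2.1 Proof of Lemma 6

Let $j$ be the least index with $\sigma_j\ne\sigma'_j$, and put $n=8^j\le L$. The two mean vectors agree at positions $s\le n/8$. They differ by $5\varepsilon$, with a constant sign, on $I_j$, and by at most $5\varepsilon$ at positions $s>n$. Therefore, for every $k$,

$$\frac{|\theta_k(\sigma)-\theta_k(\sigma')|}{5\varepsilon}\ \ge\ \mathbb P\{W_k\in I_j\}-\mathbb P\{W_k>n\}\ =\ 1-\mathbb P\{W_k\le n/8\}-2\,\mathbb P\{W_k>n\}.$$

It suffices to make the right side exceed $2/5$. If $j=0$, take $k=L$, for which it equals one. Otherwise take $k=\lceil3L/n\rceil\le4L/n\le L$. Draw the $k$-subset one element at a time. Each draw lies in the top $n/8$ positions with probability $n/(8L)$. Given that all earlier draws miss the top $n$ positions, the next misses them with probability at most $1-n/L$. Hence

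$$\mathbb P\{W_k\le n/8\}\le\frac{kn}{8L}\le\frac12,\qquad \mathbb P\{W_k>n\}\le\Big(1-\frac nL\Big)^k\le e^{-3}<\frac1{20}.$$

The right side thus exceeds $1-1/2-1/10=2/5$. □

#### A.2.2 Proof of Theorem 7

Let $u=\max_\sigma\mathbb E_\sigma\tau$, which we may assume is finite. Write $\sigma^j$ for $\sigma$ with sign $j$ flipped. By Lemma 6, the events $A_\sigma=\{\|\widehat\theta-\theta(\sigma)\|_\infty\le\varepsilon\}$ are disjoint. Accuracy therefore gives

$$\mathbb P_\sigma(A_\sigma)\ge1-\delta,\qquad \sum_j\mathbb P_\sigma(A_{\sigma^j})\le\delta. \tag{A.2}$$

**1. The likelihood ratio.** Define

$$\Lambda_{\sigma,j}=\ell\sum_{t=1}^\tau\mathbf 1\{S_t\in I_j\}\,\sigma_j(2Y_t-1),\qquad \ell=\log\frac{1+5\varepsilon}{1-5\varepsilon}.$$

As a function of $\varepsilon\in[0,1/8]$, $\ell$ is convex and vanishes at zero. So $\ell\le8\varepsilon\log(13/3)\le12\varepsilon$.

Given the seed, a completed run is determined by its finite string of labels, and its probability is the product of their Bernoulli probabilities. The ratio of these products under $\sigma^j$ and under $\sigma$ is $e^{-\Lambda_{\sigma,j}}$. Summing over completed runs and averaging over the seed gives, for every nonnegative function $F$ of the run and seed,

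$$\mathbb E_\sigma\big[e^{-\Lambda_{\sigma,j}}F\big]=\mathbb E_{\sigma^j}F. \tag{A.3}$$

Whether query $t$ is made, and at which position, is decided before $Y_t$ is drawn. Under $\sigma$, a query in $I_j$ therefore adds conditional mean $5\varepsilon\ell$ to $\Lambda_{\sigma,j}$. We may sum these means over $t$, because the absolute increments total at most $\ell\tau$, which is integrable. The blocks are disjoint, so

$$\sum_j\mathbb E_\sigma\Lambda_{\sigma,j}\le5\varepsilon\ell\,\mathbb E_\sigma\tau\le60\varepsilon^2u. \tag{A.4}$$

**2. A random flip.** Draw the pair $(\sigma,j)$ uniformly and run the procedure on instance $\sigma$. Put

$$z=\log(J/\delta),\qquad X=z\mathbf 1_{A_\sigma}-\Lambda_{\sigma,j}.$$

Write $\operatorname{avg}$ for the average over $(\sigma,j)$. Use (A.3), then the bijection $(\sigma,j)\mapsto(\sigma^j,j)$, and then (A.2):

$$\mathbb Ee^X\ \le\ 1+e^z\operatorname{avg}\mathbb P_{\sigma^j}(A_\sigma)\ =\ 1+e^z\operatorname{avg}\mathbb P_\sigma(A_{\sigma^j})\ \le\ 1+e^z\,\frac\delta J\ =\ 2.$$

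Jensen's inequality, followed by (A.2) and (A.4), gives

$$\log2\ \ge\ \mathbb EX\ \ge\ (1-\delta)z-\frac{60\varepsilon^2u}{J}.$$

Since $\delta\le1/8$, we have $\log2\le z/3$. Therefore $60\varepsilon^2u/J\ge(7/8-1/3)z\ge z/2$, which is (7). □

### A.3 Proof of Theorem 2

Note that $\Gamma=\log(\delta^{-1}\log L)\ge\log(8\log2)>\log5$.

By Theorem 5, Envelope is $(\varepsilon,\delta)$-accurate with

$$T=\big\lceil4eB_L\,\varepsilon^{-2}\log(4H_L/\delta)\big\rceil$$

queries. For $L\ge2$ we have $B_L\le H_L\le3\log L$, and hence $\log(4H_L/\delta)\le\Gamma+\log12\le3\Gamma$. Thus

$$T\le1+36e\,\varepsilon^{-2}\,\Gamma\log L\le100\,\varepsilon^{-2}\,\Gamma\log L.$$

For the lower bound, $J\ge(\log L)/\log8\ge(\log L)/\sqrt5$. It follows that $\log(J/\delta)\ge\Gamma-\frac12\log5\ge\Gamma/2$, and so $J\log(J/\delta)\ge(\Gamma\log L)/5$. Theorem 7 now gives $m^*(L,\varepsilon,\delta)\ge\Gamma\log L/(600\varepsilon^2)$. □
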